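\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{Avalanches of False Selections in Thresholding-based\\ Iterative Selection Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
She's risk bound for thresholding-based iterative selection procedures (TISP) contains the square of the number $p$ of irrelevant predictors, whereas an orthogonal design gives only the first power. We show that the second factor is real for the prediction risk and the model size. Consider TISP started at zero, with a rule from the hard-thresholding family, such as hard or SCAD thresholding, and with the threshold scaled by the step size. Let the response be standard Gaussian noise, the columns have unit norm, and the threshold be $\sqrt{2\alpha\log p}$ before scaling. For $0<\alpha<2$, the largest value of $\E\|X\hat\beta\|_2^2$ over all designs is $p^{\min(1,2-\alpha)+o(1)}$, and so is the largest expected model size. Both tend to zero exactly when $\alpha\ge2$. The design-free universal threshold of these procedures is therefore $\sqrt{4\log p}$, and not $\sqrt{2\log p}$. The lower bound comes from a factor design, with some repeated columns, on which a few false selections set off an avalanche. For $1\le\alpha<2$ we also give a design with smallest Gram eigenvalue at least $1/2$ on which one fixed predictor is selected $p^{1-o(1)}$ times as often as on an orthogonal design.
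\end{abstract}

\section{Introduction}

The level $\sqrt{2\log p}$ is the usual benchmark for removing Gaussian noise from $p$ coefficients. It was developed for orthogonal designs (Donoho \& Johnstone~\cite{DJ}), but its role is much wider. With a slightly larger threshold, $l_0$-penalized regression and the lasso fit almost none of the noise, however the predictors are correlated. See Foster \& George~\cite{FG}, Birg\'e \& Massart~\cite{BM}, Zhang \& Zhang~\cite{ZZ} and Bellec~\cite{Bellec} for results of this type.

The thresholding-based iterative selection procedures (TISP) of She~\cite{She09} carry thresholding rules over to general designs by alternating them with gradient steps. For nonconvex rules, \cite{She09} recommends starting at zero. It also gives a risk bound that is quadratic in the number of irrelevant predictors, and suggests that the bound leaves little room for improvement.

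This paper determines the worst-case behavior of such a procedure on pure noise. We find that its critical threshold for prediction risk and model size is $\sqrt{4\log p}$. Below this level there are designs on which TISP selects $p^{1-o(1)}$ linearly independent predictors. Up to a factor $p^{o(1)}$, this happens with the largest probability that the union bound allows for selecting anything at all.

Section~\ref{sec:motiv} explains the question raised by the risk bound of~\cite{She09}. Section~\ref{sec:tisp} defines the procedure, records two upper bounds and reviews related work. Section~\ref{sec:lower} states the lower bounds and constructs the designs. Section~\ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{Motivation -- One Factor of $p$ or Two}\label{sec:motiv}

Let $X=[x_1,\dots,x_p]$ be a deterministic $n\times p$ matrix. Throughout the paper,
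\begin{equation}\label{model}
\|x_j\|_2=1,\qquad y\sim N(0,I_n),\qquad M=\sqrt{2\alpha\log p},
\end{equation}
where $M$ is the threshold and $\alpha>0$ is fixed. The true coefficient vector is zero. Every selection is thus false, and the prediction loss of $\beta$ is $\|X\beta\|_2^2$. Relevant predictors orthogonal to the $x_j$ could be added without affecting what we prove about the irrelevant ones. Write $\nu$ for the smallest eigenvalue of $X^TX$, and $\varphi,\Phi$ for the standard normal density and distribution function.

In this normalization, Theorem 4.3 of~\cite{She09} reads
\begin{equation}\label{shebound}
\E\|\hat\beta\|_2^2\le 6\nu^{-2}p^2(2M+1/M)\varphi(M)=\nu^{-2}p^{2-\alpha+o(1)}.
\end{equation}
One factor $p$ comes from the probability that some $|x_j^Ty|$ reaches $M$. The other comes from allowing all $p$ coordinates to be wrong when this happens. The sharpness of \eqref{shebound} is argued in~\cite{She09} by comparison with orthogonal designs. On those designs, however, the coordinates do not interact and the risk is $p^{1-\alpha+o(1)}$. The second factor can be needed only if a few false selections are able to cause a great many more.

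To ask whether they can, one must say which fixed point of TISP is meant. Take two predictors with correlation $1/2$, and use hard thresholding with step $1/\|X\|_2^2=2/3$. Then $(x_1^Ty,0)$ is a fixed point whenever $|x_1^Ty|>2M/3$ and $|x_2^Ty-x_1^Ty/2|<M$. Choosing this fixed point violates the inequality in \eqref{shebound} for large $M$. The proof of \eqref{shebound} uses the fact that the estimate is zero when $\max_j|x_j^Ty|<M$. This does hold for the iteration started at zero, which is the procedure we study.

\section{TISP under Pure Noise}\label{sec:tisp}

\subsection{The Iteration and Its Thresholding Rules}

Fix constants $c_0\ge1$ and $r\ge0$. Let $L\ge\|X\|_2^2+r$ and $\tau=M/L$. We call $\Theta$ \emph{admissible} if it is odd and nondecreasing, and
\begin{equation}\label{adm}
\Theta(t)=0\ \ (0\le t<\tau),\qquad t-\tau\le\Theta(t)\le t\ \ (t\ge\tau),\qquad \Theta(t)=t\ \ (t>c_0\tau).
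\end{equation}
These are the rules of the hard-thresholding family in~\cite[Section 4]{She09}, which lie between soft and hard thresholding. The iteration is
\begin{equation}\label{tisp}
\beta^{(0)}=0,\qquad \beta^{(k+1)}=\Theta\big(\beta^{(k)}+g^{(k)}/L\big),\qquad g^{(k)}=X^T(y-X\beta^{(k)})-r\beta^{(k)},
\end{equation}
with $\Theta$ applied componentwise. Let $S_k$ be the support of $\beta^{(k)}$.

For $r=0$ and $L=\|X\|_2^2$, this is the scaled TISP of~\cite{She09}. Hard-TISP has $c_0=1$. SCAD-TISP has $c_0$ equal to the SCAD parameter, usually $3.7$~\cite{FL}. Hard thresholding with $L=\|X\|_2^2+r$ gives exactly the Hybrid-TISP of~\cite{She09} with ridge parameter $r$.

\subsection{Two Upper Bounds}

The counting behind \eqref{shebound} has a version that needs no condition on the design.

\begin{proposition}\label{prop:upper}
For every design and every admissible rule,
\begin{align*}
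\PP(S_k\neq\emptyset\text{ for some }k)&\le 2p\,\Phi(-M),\\
\E\sup_k|S_k|&\le\min\{p,\ 2p^2\Phi(-M)\},\\
\E\sup_k\|X\beta^{(k)}\|_2^2&\le\min\{4p,\ 8p^2\Phi(-M)+8pM\varphi(M)\}.
\end{align*}
\end{proposition}

For the familiar penalized estimators, the second factor $p$ is unnecessary. The next statement follows from standard arguments~\cite{BM,ZZ,She16} and is included only for comparison. Put $P_H(\theta)=M^2/2-(M-|\theta|)_+^2/2$.

\begin{proposition}\label{prop:compare}
Let $\alpha>1$. If an estimator satisfies $\frac12\|y-X\hat\beta\|_2^2+\sum_jP_H(\hat\beta_j)\le\frac12\|y\|_2^2$, then $\E\|X\hat\beta\|_2^2\le p^{1-\alpha+o(1)}$, uniformly over designs.
\end{proposition}

The lasso, SCAD and $l_0$ penalties with threshold $M$ all dominate $P_H$. The proposition therefore covers their global minimizers, and any method that descends from zero on one of these criteria, including Soft-TISP.

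It does not cover \eqref{tisp}. A variable enters that iteration only when its correlation with the residual reaches $M$, but the penalty that the iteration descends on is at most $c_0M^2/L$ per variable. Dense fixed points are thus to be expected when $L$ is large. The question is whether noise can lead the iteration to them from zero, and how often.

\subsection{Related Work}

Iterative hard thresholding with a fixed threshold was also studied by Blumensath \& Davies~\cite{BD}. She~\cite{She16} proved oracle inequalities for the fixed points and iterates of TISP. They use a threshold $A\sqrt{\log(ep)}$ with $A$ sufficiently large. For general fixed points and for iterates of nonconvex rules, they also require regularity conditions on the design. Birg\'e \& Massart~\cite{BM} and Bellec~\cite{Bellec} identified minimal penalty levels for $l_0$ and $l_1$ regularization. Those results concern global minimizers.

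The closest lower bounds are those of Zhang, Wainwright \& Jordan~\cite{ZWJ}. They built designs on which separable penalties have bad local minima, and showed that local descent from a random start finds them. Their bounds are worst cases over sparse signals and hold for all tuning parameters. Ours hold at the zero signal and locate the critical tuning parameter. Liu \& Barber~\cite{LB} and Axiotis \& Sviridenko~\cite{AS} constructed bad fixed points for thresholding at a fixed sparsity level. Hazimeh \& Mazumder~\cite{HM} noted that the fixed points of iterative hard thresholding form a larger class than the coordinatewise minima. These three works do not give the probability that noise drives the iteration to such a point.

Breheny~\cite{Breheny} used the orthogonal value $2p\,\Phi(-M)$ to estimate the number of noise variables selected by penalized regression, and argued that correlation makes it conservative for the lasso. Our results show that for \eqref{tisp} this value can be too small by a factor $p^{1-o(1)}$.

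\section{Lower Bounds via Factor Designs}\label{sec:lower}

\subsection{Prediction Risk and Model Size}

The results below hold for every iterate with $k\ge L$. They need no convergence theory, and running the procedure longer does not help.

\begin{theorem}\label{thm:main}
Fix $\alpha\in[1,2)$, $\gamma>0$, $c_0$ and $r$. For all large $p$ there is a design with $n=p+2$, depending only on $(p,\alpha,\gamma)$, with the following property. For every $L\ge\|X\|_2^2+r$ and every admissible rule, with probability at least $p^{1-\alpha-\gamma}$ we have $|S_1|\le p^\gamma$ and
\begin{equation}\label{avalanche}
\|X\beta^{(k)}\|_2^2\ge p^{1-\gamma},\qquad \operatorname{rank}(X_{S_k})\ge p^{1-\gamma}\qquad\text{for all }k\ge L.
\end{equation}
\end{theorem}

The exponent $1-\alpha$ in the probability is optimal by Proposition~\ref{prop:upper}. The design has repeated columns, but the rank bound shows that the large model does not come from counting copies. Below the level $\sqrt{2\log p}$, the avalanche can be made typical.

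\begin{corollary}\label{cor:typical}
Fix $\alpha\in(0,1)$, $\gamma>0$, $c_0$ and $r$. There are designs on which \eqref{avalanche} holds with probability tending to one, uniformly in $L$ and in the admissible rule.
\end{corollary}

To state the worst-case risk, take $L=\|X\|_2^2+r$ and choose an admissible rule for each value of $\tau$, for example hard or SCAD thresholding. Define
\[
\underline{\cR}_p=\sup_X\E\inf_{k\ge L}\|X\beta^{(k)}\|_2^2,\qquad
\overline{\cR}_p=\sup_X\E\sup_k\|X\beta^{(k)}\|_2^2,
\]
where $X$ ranges over all designs with $p$ unit-norm columns. The worst-case risk of any limit of the iteration lies between these two numbers.

\begin{corollary}\label{cor:risk}
If $0<\alpha<2$, then $\underline{\cR}_p$ and $\overline{\cR}_p$ both equal $p^{\min(1,2-\alpha)+o(1)}$. If $\alpha\ge2$, both tend to zero. The same holds with $|S_k|$ in place of $\|X\beta^{(k)}\|_2^2$.
\end{corollary}

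For example, at $M=\sqrt{3\log p}$ the lasso has risk at most $p^{-1/2+o(1)}$ on every design. At the same threshold, the worst-case risk of Hard-TISP and SCAD-TISP is $p^{1/2+o(1)}$.

\subsection{Designs with Eigenvalues Bounded Below}

The extra factor $p$ also appears for an individual predictor when $\nu$ is bounded away from zero.

\begin{theorem}\label{thm:single}
Fix $\alpha\in[1,2)$, $\gamma>0$, $c_0$ and $r$. For all large $p$ there are a design with $n=p+2$ and $\nu\ge1/2$, and an index $j$, with the following property. For every $L\ge\|X\|_2^2+r$, every admissible rule and every $k\ge L$,
\[
\PP\big(\beta_j^{(k)}\neq0\big)\ge p^{1-\alpha-\gamma},\qquad \E\big(\beta_j^{(k)}\big)^2\ge p^{1-\alpha-\gamma}.
\]
The matrix $X^TX$ is the sum of a diagonal matrix and a matrix of rank two.
\end{theorem}

On an orthogonal design both quantities are at most $p^{-\alpha+o(1)}$. The first bound matches Proposition~\ref{prop:upper} in the exponent. The second matches the share of \eqref{shebound} that falls to one coordinate.

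\subsection{The Construction}\label{sec:design}

Let $\alpha\in[1,2)$ and $0<\eta\le\min\{1/100,(2-\alpha)/10\}$. Define positive constants by
\[
c^2=\frac{1-2\eta}{\alpha},\quad b^2=1-c^2,\quad \delta=\eta^4,\quad \varrho^2=1-\delta^2,\quad \omega=\frac\eta4,\quad \bar\omega^2=1-2\omega^2,
\]
and put $F_0=b^2M$. The restriction on $\eta$ gives
\begin{equation}\label{params}
\alpha b^2=\alpha-1+2\eta,\qquad b^2\ge2\eta,\qquad M-2F_0\ge3\eta M.
\end{equation}
Take orthonormal vectors $e_1,\dots,e_4$, the \emph{factors}, and further orthonormal vectors $e_j'$, each used by one column only. The columns come in the following classes.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|}
\hline
Class & Size & Column\\
\hline
$A$ & $N_A=\lfloor p^{1-\eta}\rfloor$ & $be_1+ce_j'$\\
$B$ & $N_B=\lfloor\exp\{(M-\varrho F_0)^2/(2c^2)\}\rfloor$ & $b(\varrho e_1+\delta e_2)+ce_j'$\\
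\hline
$D_+,D_-$ & $N_D=\lfloor p^{1-2\eta}\rfloor$ each & $\omega(e_2+e_3)\pm\bar\omega e_4$\\
$T$ & $N_T=\lfloor p^{1-3\eta}\rfloor$ & $e_3$\\
$H$ & $N_H=\lfloor p^{1-4\eta}\rfloor$ & $\eta e_3+\sqrt{1-\eta^2}\,e_j'$\\
\hline
$G$ & $N_G=\lfloor p^{\eta}\rfloor$ & $(e_2+e_j')/\sqrt2$\\
\hline
\end{tabular}
\end{center}

Note that $N_B\le p^{(1-2\eta)(1+\delta^2)^2}\le p^{1-\eta}$. \textbf{Design I}, used for Theorem~\ref{thm:main}, consists of $A,B,D_\pm,T,H$. \textbf{Design II}, used for Theorem~\ref{thm:single}, consists of $A,B,G$. Each is completed to $p$ columns by \emph{padding} columns, which are orthonormal and orthogonal to all the others. Both designs fit in $p+2$ rows.

Here is an outline of the mechanism.
\begin{enumerate}
\item With probability about $p^{1-\alpha-2\eta}$, the noise along $e_1$ is close to $bM$. About $p^\eta$ members of $A$ then enter. Each owes $F_0$ of its correlation to the factor and about $M-F_0$ to its own noise.
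\item In fitting their own noise, these variables overshoot along $e_1$. Since $M-F_0>F_0$, they reverse that component of the residual completely. This is where $\alpha<2$ is used.
\item The reversal brings in members of $B$ with the opposite sign. The two classes nearly cancel along $e_1$, so their coefficients grow and build up a large residual along $e_2$. In Design II this forces a selection from $G$.
\item In Design I the residual along $e_2$ makes the classes $D_\pm$ enter almost at once. This produces a brief, large residual along $e_3$, which lets $H$ in. The class $T$ then absorbs that residual, and many members of $H$ remain to fit their own noise.
\end{enumerate}

\section{Discussion}\label{sec:disc}

For prediction risk and model size, the two factors of $p$ in the analysis of~\cite{She09} cannot be reduced without conditions on the design when $1\le\alpha<2$. The cause is the interaction between selected variables, which orthogonal designs do not show. Proposition~\ref{prop:compare} indicates a remedy under pure noise: descend on a penalty whose height does not shrink with the step size.

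The results have limits. Design I is singular, so Theorem~\ref{thm:main} does not show that the coefficient bound \eqref{shebound} itself is sharp when $\nu$ is bounded below. In that case we have the extra factor only for a single coordinate, and the total risk remains open. For $\alpha>2$ we know that the worst-case risk vanishes, but not its exact rate. Finally, the constants in the construction are not optimized and $p$ must be very large. We make no claim about how often avalanches occur in practice.

\appendix
\section{Proofs}

\subsection{Proofs of Proposition \ref{prop:upper} and Proposition \ref{prop:compare}}

Following~\cite{She09}, put $\Theta^{-1}(u)=\sup\{t:\Theta(t)\le u\}$ and $P(\theta)=\int_0^{|\theta|}(\Theta^{-1}(u)-u)\,du$. By \eqref{adm}, $P$ is nonnegative, and it is constant for $|\theta|>c_0\tau$. Let
\[
f(\beta)=\tfrac12\|y-X\beta\|_2^2+\tfrac r2\|\beta\|_2^2+L\sum_jP(\beta_j).
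\]
Call a coordinate \emph{free} if $|\beta_j|>c_0\tau$. The next lemma is the descent argument of~\cite{She09}, with the contribution of the free coordinates retained.

\begin{lemma}\label{lem:descent}
Let $\Delta=\beta^{(k+1)}-\beta^{(k)}$, and let $J$ be the set of coordinates that are free at both steps. Then $f(\beta^{(k+1)})\le f(\beta^{(k)})-\frac L2\sum_{j\in J}\Delta_j^2$.
\end{lemma}

\begin{proof}
For $t,\theta\ge0$ we have $\frac12(\theta-t)^2+P(\theta)=\frac12t^2+\int_0^\theta(\Theta^{-1}(u)-t)\,du$. The integrand is nonpositive for $u<\Theta(t)$ and nonnegative for $u\ge\Theta(t)$. By symmetry, $\Theta(t)$ minimizes the left side over $\theta\in\mathbb R$ for every real $t$. Since $L\ge\|X\|_2^2+r$,
\[
f(\beta^{(k+1)})-f(\beta^{(k)})\le\sum_j\Big\{-g_j^{(k)}\Delta_j+\tfrac L2\Delta_j^2+LP(\beta_j^{(k)}+\Delta_j)-LP(\beta_j^{(k)})\Big\}.
\]
Each $\Delta_j$ minimizes its own term, so every term is nonpositive. For $j\in J$ we have $\Delta_j=g_j^{(k)}/L$ and the two penalties agree, so the term equals $-\frac L2\Delta_j^2$.
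\end{proof}

Let $\Pi_S$ be the projection onto the span of the columns in $S$, and let $\Pi$ be the projection onto the span of all columns. Note that
\begin{equation}\label{energy}
f(0)-f(\beta)\le y^TX\beta-\tfrac12\|X\beta\|_2^2.
\end{equation}

We prove Proposition~\ref{prop:upper}. If $\max_j|x_j^Ty|<M$, all iterates vanish. This gives the first two bounds. Lemma~\ref{lem:descent} and \eqref{energy} give $\|X\beta^{(k)}\|_2\le2\|\Pi y\|_2$. For each $j$, $\|\Pi y\|_2^2$ is $(x_j^Ty)^2$ plus an independent chi-square variable with at most $p-1$ degrees of freedom. Hence $\E\sup_k\|X\beta^{(k)}\|_2^2$ is at most $4p$, and also at most
\[
4\sum_j\E\big[\|\Pi y\|_2^2;\,|x_j^Ty|\ge M\big]\le8p\{p\,\Phi(-M)+M\varphi(M)\}.
\]

For Proposition~\ref{prop:compare}, take $\gamma\in(0,1/2)$ with $\alpha(1-\gamma)^2>1$, and set
\[
Q(\beta)=y^TX\beta-\tfrac{1-\gamma}2\|X\beta\|_2^2-\sum_jP_H(\beta_j).
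\]
The hypothesis says that $\frac\gamma2\|X\hat\beta\|_2^2\le Q(\hat\beta)$. The function $Q$ is convex in each coordinate on $[0,M]$ and on $[-M,0]$. We may therefore move every coordinate in these intervals to an endpoint without decreasing $Q$. Every nonzero coordinate then has penalty $M^2/2$, and so
\[
\gamma(1-\gamma)\|X\hat\beta\|_2^2\le\sum_{S\ne\emptyset}\big(\|\Pi_Sy\|_2^2-(1-\gamma)M^2|S|\big)_+.
\]
Since $x_+\le4\exp\{(1-\gamma)x/2\}$, the right side has mean at most $4\sum_{s\ge1}(\gamma^{-1/2}p^{1-\alpha(1-\gamma)^2})^s$. The claim follows because $\gamma$ is arbitrarily small.

\subsection{The Noise Event and a Single Coordinate}

From now on $X$ is Design I or Design II, and $p$ is large. All $O(\cdot)$ and $o(\cdot)$ terms depend only on $\alpha,\eta,c_0,r$. In particular they are uniform in $L$, in $\Theta$, in the iteration number, and over the event $\cE$ defined below.

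Put $\epsilon_i=e_i^Ty$ and $z_j=(e_j')^Ty$. Let $\zeta_j=cz_j$ on $A\cup B$, and $\zeta_j=\sqrt{1-\eta^2}\,z_j$ on $H$. Set $\vartheta=M^{-2}$ and $C=5/\omega=20/\eta$, and define
\[
n_A(F)=N_A\Phi\Big(-\frac{M-F}{c}\Big),\qquad n_B(F)=N_B\Phi\Big(-\frac{M-F}{c}\Big),\qquad K=n_A(F_0)=p^{\eta+o(1)}.
\]
By Mills' ratio, uniformly for $|x|\le1$,
\begin{equation}\label{mills}
n_A(F_0+x)=K\exp\{xM-x^2/(2c^2)+o(1)\}.
\end{equation}
Define $F_1$ by $n_A(F_1)=c^2K$. Then $0<F_0-F_1=O(1/M)$. For fixed $v\in(0,1/2)$,
\begin{equation}\label{countB}
n_B(\varrho F_0+vM)=p^{\kappa(v)+o(1)},\qquad \kappa(v)=\frac{\alpha v\{2(1-\varrho b^2)-v\}}{c^2}\in(0,8v].
\end{equation}
In particular $\kappa(2\delta C)\le320\eta^3<\eta/4$.

Let $\cE$ be the event that the following conditions hold. Conditions on classes or factors that are absent from the design are omitted.
\begin{itemize}
\item[(E1)] $b\epsilon_1\in[F_0,F_0+\vartheta]$, $\epsilon_2\in[-\delta M,-\delta M+1]$, and $|\epsilon_3|,|\epsilon_4|\le1$.
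\item[(E2)] $|z_j|\le(1-\eta/2)M$ on $A\cup H$; $|\zeta_j|\le M-\varrho F_0$ on $B$; $|z_j|\le M/4$ on $G$; and $|x_j^Ty|<M$ for the padding columns.
\item[(E3)] Each of the following counts is within a factor $1\pm1/M$ of its mean:
\begin{align*}
&\#\{j\in A:\pm\zeta_j\ge M-F\},&&F\in\{F_0-1,\ F_0-3\vartheta,\ F_0+3\vartheta,\ F_1,\ F_1+3\vartheta\};\\
&\#\{j\in B:-\zeta_j\ge M-\varrho F_0-vM\},&&v\in\{b\delta^2/2,\ 2\delta C\};\\
&|H_0|,&&H_0=\{j\in H:\zeta_j\le-5\eta M\}.
\end{align*}
\end{itemize}
Condition (E2) has probability $1-o(1)$, by the union bound and $\Phi(-x)\le\varphi(x)/x$. The counts in (E3) are binomial, and their means grow at least like a positive power of $p$. So (E3) has probability $1-o(1)$ by Chebyshev's inequality. Both are independent of (E1), which has probability $p^{-\alpha b^2-\alpha\delta^2+o(1)}$. The mean of $|H_0|$ is $p^{1-4\eta-25\alpha\eta^2/(1-\eta^2)+o(1)}$. Thus
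\begin{equation}\label{probE}
\PP(\cE)\ge p^{1-\alpha-3\eta},\qquad\text{and}\qquad |H_0|\ge p^{1-5\eta}\ \text{ on }\cE.
\end{equation}

We now work on $\cE$, where the padding coefficients are always zero. Assign the \emph{time} $t=k/L$ to step $k$. Time intervals are understood to contain only such times. For any quantity $h$, write $h^+$ for its value at the next step, and $\dot h=L(h^+-h)$. Put $\ell=\lceil3c_0M^3\rceil/L$. Since $L\ge\|X^Te_1\|_2^2\ge b^2N_A$, each of $1/L$, $\tau$ and $\ell$ is at most $p^{-1+\eta+o(1)}$.

For each coordinate we will write $g_j=a_j-q\beta_j$, where $q\in[0,2p^{1-2\eta}]$ depends only on the class. We call $a_j$ the \emph{drive}, and set $V_j=\dot\beta_j+q\beta_j$.

\begin{lemma}\label{lem:one}
The following statements hold, as do their versions with all signs reversed.
\begin{itemize}
\item[(a)] $|V_j-a_j|\le M$. If $\beta_j=0$ and $|a_j|<M$, then $V_j=0$ and $\beta_j^+=0$.
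\item[(b)] If $\beta_j\ge0$, then $V_j\le\max(a_j,0)$. If also $a_j>-M$, then $\beta_j^+\ge0$.
\item[(c)] If $\beta_j>c_0\tau$ and $a_j\ge1$, then $V_j=a_j$ and $\beta_j^+>c_0\tau$.
\item[(d)] If $\beta_j(t)\ge0$ and $a_j\ge M+\vartheta$ on $[t,t+\ell)$, then $\beta_j(t+\ell)>c_0\tau$.
\item[(e)] $|\beta_j(t)|\le\min(t,1/q)\max_{s<t}|V_j(s)|$ for $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $q<L$ and $qc_0\tau=o(\vartheta)$. With $\tilde\beta=(1-q/L)\beta_j$ and $x=\tilde\beta+a_j/L$, the update is $\beta_j^+=\Theta(x)=\tilde\beta+V_j/L$. This gives (e), and \eqref{adm} gives (a).

For (b), $x\ge0$ implies $\Theta(x)\le x$, and $x<0$ implies $\Theta(x)\le0\le\tilde\beta$. If $a_j>-M$, then $x>-\tau$. In (c) we have $x>c_0\tau$, so $\Theta(x)=x$.

In (d), part (a) gives $\dot\beta_j\ge\vartheta/2$ as long as $0\le\beta_j\le c_0\tau$. Since $\ell\vartheta/2>c_0\tau$, the coordinate becomes free by time $t+\ell$. It stays free until then by (c).
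\end{proof}

\subsection{The Classes $A$ and $B$}

Let $w_i=e_i^T(y-X\beta)$. For a class $U$, write $m_U=\sum_{j\in U}\beta_j$ and $V_U=\sum_{j\in U}V_j$. On $A$ and $B$ take $q=c^2+r$. The drives are then $\zeta_j+F_A$ and $\zeta_j+F_B$ respectively, where
\[
F_A=bw_1=b\epsilon_1-b^2(m_A+\varrho m_B),\qquad F_B=\varrho F_A+b\delta w_2.
\]
It follows that
\begin{equation}\label{FA}
\dot F_A=-b^2(V_A+\varrho V_B)+q\{F_A(0)-F_A\}.
\end{equation}
Suppose that all coefficients outside $A\cup B$ are zero and $|w_2|\le M/2$. By (E1) and (E2), all those coordinates have $|g_j|<M$. Hence
\begin{equation}\label{idle}
\text{the coefficients outside $A\cup B$ stay zero until after $|w_2|$ first exceeds $M/2$.}
\end{equation}

\begin{lemma}\label{lem:trigger}
Suppose that $|w_2|\le CM$ on $[0,t^*]$. Then for $0\le s\le t\le t^*$:
\begin{itemize}
\item[(i)] $m_B(t)\le0$ and $|m_B(t)|+|\dot m_B(t)|\le p^{\eta/2}$;
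\item[(ii)] $m_B(t)\le-M^2$ if $t\ge1/(2M)$;
\item[(iii)] $m_B(t)\le m_B(s)+1$ if $t\le1/M$.
\end{itemize}
\end{lemma}

\begin{proof}
We show by induction that on $[0,t^*]$
\begin{equation}\label{ind}
-F_1-3\vartheta\le F_A\le F_0+3\vartheta,\qquad -\varrho F_0-2\delta CM\le F_B<\varrho F_0.
\end{equation}
This holds at time $0$ by (E1). Assume that it holds at all times before $t\le t^*$. The estimates on drives and velocities in Steps 1--3 refer to those times.

\emph{Step 1: the coordinates that can move.} By Lemma~\ref{lem:one}(b), a coefficient in $A$ is zero or has the sign of $\zeta_j$. By part (a), it can move only if
\[
\zeta_j\ge M-F_0-3\vartheta\qquad\text{or}\qquad-\zeta_j\ge M-F_1-3\vartheta.
\]
Call these coordinates positive and negative, respectively. By (E3) and \eqref{mills}, there are $(1+o(1))K$ positive ones and $(1+o(1))c^2K$ negative ones.

On $B$, (E2) gives $a_j<M$, so $\beta_j\le0$. A coordinate of $B$ can move only if $-\zeta_j\ge M-\varrho F_0-2\delta CM$. There are at most $p^{\eta/4}$ such coordinates by \eqref{countB}. By \eqref{params}, each of them satisfies
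\begin{equation}\label{driveB}
a_j\le-M+2F_0+2\delta CM\le-\eta M.
\end{equation}
On $A\cup B$ we have $|V_j|\le3M$. Therefore $|V_B|\le3Mp^{\eta/4}$, and \eqref{FA} becomes
\begin{equation}\label{FA2}
\dot F_A=-b^2V_A+o(KM)=O(KM).
\end{equation}
In particular, $F_A$ changes by $o(\vartheta)$ over any interval of length $\ell$.

All but $o(K)$ of the positive coordinates have $\zeta_j\ge M-F_0+3\vartheta$. These are free at time $\ell$ by Lemma~\ref{lem:one}(d). They stay free by part (c), since their drives are at least $M-2F_0\ge1$. They satisfy $c^2M\le\zeta_j\le cM$. So from time $\ell$ on, the sum $V_{\rm pos}$ of $V_j$ over the positive coordinates obeys
\begin{equation}\label{pos}
K(c^2M+F_A)-o(KM)\le V_{\rm pos}\le K(cM+F_A)+o(KM).
\end{equation}

\emph{Step 2: the bounds on $F_A$.} Suppose that $F_A\ge0$ at a time not earlier than $\ell$. Each negative coordinate has $V_j\ge-cM$ by Lemma~\ref{lem:one}(b). Thus $V_A\ge c^2(1-c)KM-o(KM)$, and $\dot F_A<0$.

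Suppose instead that $F_A\le-F_1-2\vartheta$. Then the time exceeds $\ell$, and $F_A\le-F_1-\vartheta$ throughout the preceding interval of length $\ell$. All but $o(K)$ of the negative coordinates have $-\zeta_j\ge M-F_1$. By parts (d) and (c), these are free and have $V_j\le-M$. Hence
\[
V_A\le K(cM-b^2M)-c^2KM+o(KM)=-(1-c)KM+o(KM),
\]
and $\dot F_A>0$.

One step changes $F_A$ by $o(\vartheta)$, and $F_A\le F_0+2\vartheta$ up to time $\ell$. The first half of \eqref{ind} therefore holds at time $t$. We also see that once $F_A$ has been negative, it remains at most $1$ through time $t$.

\emph{Step 3: the reversal.} Let $t_A$ be the first time at which $F_A\le-F_0+1$. Before $t_A$, a negative coordinate can move only if $-\zeta_j\ge M-F_0+1$, and there are $o(K)$ of these. Between times $\ell$ and $t_A$, \eqref{params}, \eqref{FA2} and \eqref{pos} thus give $\dot F_A\le-\eta b^2KM$. The distance to be covered is at most $3b^2M$. So if $t\ge M/K$, then $t_A\le M/K$.

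\emph{Step 4: the bounds on $F_B$.} The lower bound in \eqref{ind} follows from the lower bound on $F_A(t)$ and from $|w_2(t)|\le CM$. For the upper bound, first let $t\le2M/K$. Lemma~\ref{lem:one}(e) gives $m_B=o(1)$ on $[0,t]$. By \eqref{idle}, on this interval
\begin{equation}\label{early}
w_2=\epsilon_2+o(1),\qquad F_B=\varrho F_A-b\delta^2M+O(1),
\end{equation}
so $F_B(t)<\varrho F_0$. If $t>2M/K$, Steps 2 and 3 give $F_A(t)\le1$. Then $F_B(t)\le1+20\eta^3M<\varrho F_0$. This completes the induction.

\emph{Step 5: the conclusions.} Statement (i) follows from Step 1 and Lemma~\ref{lem:one}(e).

For (ii), \eqref{early} gives $F_B\le-\varrho F_0-b\delta^2M+O(1)$ on $[t_A,t_A+\ell)$. Consider the coordinates of $B$ with $-\zeta_j\ge M-\varrho F_0-b\delta^2M/2$. They are free by time $t_A+\ell\le2M/K$. By \eqref{driveB} they stay free, with $V_j\le-\eta M$. For $t\ge1/(2M)$, each of them satisfies
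\[
\beta_j(t)\le-\frac{\eta M}{q}\big(1-\exp\{-q(t-2M/K)\}\big)\le-\frac\eta4.
\]
Their number is at least a positive power of $p$ by \eqref{countB}, and the other coefficients in $B$ are nonpositive. This proves (ii).

For (iii), we have $|\beta_j|\le3$ on $B$ up to time $1/M$. A coordinate that is free at time $s$ stays free, with $\dot\beta_j\le-\eta M+3q<0$. Any other coordinate can increase by at most $c_0\tau$. Hence $m_B(t)-m_B(s)\le p^{\eta/4}c_0\tau\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}

Use Design II with $\eta\le\gamma/5$. Its Gram matrix is a positive semidefinite matrix of rank two plus a diagonal matrix with entries $c^2$, $1/2$ and $1$. Since $c^2>1/2$, we have $\nu\ge1/2$.

On $G$ take $q=1/2+r$, so that $a_j=(z_j+w_2)/\sqrt2$. Also,
\[
w_2=\epsilon_2-b\delta m_B-m_G/\sqrt2.
\]
We claim that $|w_2|\le3M$ at all times. Suppose that this holds up to the present time. Lemma~\ref{lem:trigger}(i) gives $m_G=O(p^{\eta/2})$, and hence
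\[
\dot w_2=-V_G/\sqrt2+O(p^{\eta/2})=O(N_GM).
\]
So one step changes $w_2$ by $o(1)$. If $|w_2|\ge2M$, then (E2) and Lemma~\ref{lem:one}(a) show that every $V_j$, $j\in G$, has the sign of $w_2$ and magnitude at least $M/5$. In that case $|w_2|$ decreases. The claim follows.

For $k\ge L$, Lemma~\ref{lem:trigger}(ii) now gives $m_G/\sqrt2\ge b\delta M^2-4M\ge1$ on $\cE$. Thus some coefficient in $G$ is nonzero, and $\sum_{j\in G}\beta_j^2\ge1/N_G$. The coefficients in $G$ are exchangeable. For each $j\in G$ we obtain
\[
\PP(\beta_j^{(k)}\ne0)\ge\PP(\cE)/N_G,\qquad \E(\beta_j^{(k)})^2\ge\PP(\cE)/N_G^2.
\]
The theorem follows from \eqref{probE}.

\subsection{Proof of Theorem \ref{thm:main}}

Use Design I with $\eta\le\gamma/13$. On $\cE$, Step 1 of Lemma~\ref{lem:trigger} and \eqref{idle} give $|S_1|\le3K\le p^\gamma$.

Identical columns have identical coefficients at all times. Write $m_\pm$ for the sums of the coefficients in $D_\pm$, and define
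\[
m_D=m_++m_-,\qquad u=m_T+\eta m_H,\qquad R=\omega(\epsilon_2+\epsilon_3-b\delta m_B).
\]
The residual components are
\[
w_2=R/\omega-\epsilon_3-\omega m_D,\qquad w_3=\epsilon_3-\omega m_D-u,\qquad w_4=\epsilon_4-\bar\omega(m_+-m_-).
\]
On $D_\pm$ take $q=N_D+r$. The drives are then
\begin{equation}\label{driveD}
a_\pm=R-\omega u\pm\bar\omega\epsilon_4+(1-4\omega^2)m_\mp.
\end{equation}
On $T$ take $q=r$, with drive $w_3$. On $H$ take $q=1-\eta^2+r$, with drive $\zeta_j+\eta w_3$.

\medskip
\emph{Step 1: both classes $D_\pm$ become free.} Call a time \emph{quiet} if, at that time and at all earlier times,
\[
-M\le R\le M+4,\qquad m_\pm\ge0,\qquad m_D\le11,
\]
and the coefficients in $T\cup H$ vanish. Up to a quiet time we have $|w_2|\le CM$ and $|w_3|\le2$. Lemma~\ref{lem:trigger}(i) then gives $R\ge-\omega(\delta M+1)$ and $|\dot R|\le p^{\eta/2}$. Consequently $a_\pm>-M$, $a_\pm=O(M)$ and $\dot m_\pm=O(N_DM)$. By (E2) and Lemma~\ref{lem:one}(a,b), at the next step $m_\pm$ are still nonnegative and the coefficients in $T\cup H$ still vanish. Moreover, $R$ and $m_\pm$ change by $o(1)$ over quiet steps of total duration at most $2\ell$.

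Let $t_1$ be the first time at which $m_D\ge10$, or $R\ge M+3$, or $t\ge1/(2M)$. By the preceding paragraph, all times up to $t_2=t_1+\ell$ are quiet.

We cannot have $t_1\ge1/(2M)$, since Lemma~\ref{lem:trigger}(ii) would give $R(t_1)>M+4$. Nor can we have $R(t_1)\ge M+3$. In that case the bound on $\dot R$ would give $t_1>p^{-\eta}$, and $R\ge M+2$ on $[t_1-p^{-\eta},t_1]$. On that interval $a_\pm\ge M+1$. After a time $\ell$ both classes would be free, with $\dot m_\pm\ge N_D$, and $m_D$ would exceed $11$ before $t_1$.

Hence $t_1<1/(2M)$ and $m_D(t_1)\ge10$. At the step before $m_D$ first became positive, one of the drives $a_\pm$ was at least $M$, so $R\ge M-1$. Lemma~\ref{lem:trigger}(iii) yields
\begin{equation}\label{Rlevel}
M-2\le R(t_1)<M+3.
\end{equation}
One of $m_\pm(t_1)$ is at least $5$. That class is free, since $N_Dc_0\tau=o(1)$, and it stays free on $[t_1,t_2]$. By \eqref{driveD}, the drive of the other class on this interval is at least
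\[
M-3+5(1-4\omega^2)-o(1)\ge M+1.
\]
So both classes are free at time $t_2$.

\medskip
\emph{Step 2: the residual along $e_3$.} Let $I=[t_2,t_2+p^{-\eta}]$, which is contained in $[0,1/M]$. Put
\[
Y=\omega(w_2+w_3)=R-\omega u-2\omega^2m_D.
\]
Then
\begin{equation}\label{w3}
w_3=\epsilon_3-\frac{R-Y}{2\omega}-\frac u2.
\end{equation}
We show by induction that on $I$ both classes $D_\pm$ are positive and free, and
\begin{equation}\label{ind2}
|R-M|\le4,\qquad |Y|\le2M,\qquad -2M/\omega\le u\le M/(2\omega).
\end{equation}
This is true at $t_2$, where $u=0$ and $Y=M+O(1)$. Assume that it is true up to the present time.

By \eqref{w3}, $|w_3|\le3M/\omega$, and so $|w_2|\le5M/\omega=CM$. Lemma~\ref{lem:trigger}(i) and \eqref{Rlevel} show that the bound on $R$ persists. By \eqref{driveD}, $a_\pm\ge1$. Both classes therefore stay free, and $\dot m_D=2N_DY-rm_D$ with $m_D=O(M)$.

On $T\cup H$, Lemma~\ref{lem:one}(a,e) gives $V_j=O(M)$ and $\beta_j=O(1)$. Since $N_H=o(N_T)$,
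\begin{equation}\label{udot}
|\dot u-N_Tw_3|\le(1+o(1))N_TM.
\end{equation}
It follows that $\dot Y=-4\omega^2N_DY+O(N_TM)$. As $MN_T/N_D=o(1)$, we get, up to and including the next step,
\[
Y(t)=(1-4\omega^2N_D/L)^{L(t-t_2)}\,Y(t_2)+o(1).
\]
Thus $|Y|\le M+O(1)$. Also $Y=o(1)$ from time $t_3$ on, where $t_3$ is the first time not earlier than $t_2+M/N_D$.

Up to time $t_3+\ell$, \eqref{udot} gives $u=o(1)$. From $t_3$ on, \eqref{w3} reads
\[
w_3=-\tfrac12(u+M/\omega)+O(1).
\]
By \eqref{udot}, $u$ then decreases whenever $u\ge-M/\omega+5M$, and increases whenever $u\le-M/\omega-5M$. One step changes $u$ by $o(1)$. Hence $-M/\omega-6M\le u\le1$, which completes the induction.

These estimates and \eqref{w3} also show that
\begin{equation}\label{pulse}
w_3\le4M\ \text{ on }I,\qquad \eta w_3=-2M+O(1)\ \text{ on }[t_3,t_3+\ell].
\end{equation}

\medskip
\emph{Step 3: the class $H$ fits its noise.} Let $j\in H_0$. By \eqref{pulse}, its drive is at most $-\eta M$ on $I$, and at most $-M-1$ on $[t_3,t_3+\ell]$. Lemma~\ref{lem:one}(b,c,d) shows that the coordinate is negative and free from time $t_3+\ell$ to the end of $I$. During that period $\dot\beta_j\le-\eta M+O(1)\le-1$.

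The period contains at least $Lp^{-\eta}/2$ steps. By Lemma~\ref{lem:descent}, each of them lowers $f$ by at least $|H_0|/(2L)$, and no step ever raises $f$. From \eqref{energy} and \eqref{probE} we conclude that on $\cE$
\begin{equation}\label{gain}
y^TX\beta^{(k)}-\tfrac12\|X\beta^{(k)}\|_2^2\ge\tfrac14p^{1-6\eta}\qquad\text{for all }k\ge L.
\end{equation}

Let $d=\lceil p^{1-7\eta}\rceil$. Remove from $\cE$ the outcomes with $\|y\|_2^2>2p$, and those with $\|\Pi_Sy\|_2^2>10d\log p$ for some set $S$ of $d$ columns. The first set of outcomes has probability exponentially small in $p$. The second has probability at most $p^d2^{d/2}p^{-5d/2}\le p^{-d}$, by Chernoff's bound. What remains has probability at least $p^{1-\alpha-\gamma}$.

On the remaining event, \eqref{gain} and the Cauchy--Schwarz inequality give
\[
\|X\beta^{(k)}\|_2^2\ge p^{1-12\eta}/32\ge p^{1-\gamma}.
\]
The left side of \eqref{gain} is at most $\frac12\|\Pi_{S_k}y\|_2^2$, so $\|\Pi_{S_k}y\|_2^2\ge p^{1-6\eta}/2>10d\log p$. The selected columns therefore do not lie in the span of any $d$ columns, and $\operatorname{rank}(X_{S_k})>d\ge p^{1-\gamma}$. This proves the theorem.

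\subsection{Proofs of Corollary \ref{cor:typical} and Corollary \ref{cor:risk}}

Without its padding and unused rows, Design I has $o(p)$ rows and columns. The proof of Theorem~\ref{thm:main} applies to this smaller matrix, and it does not require the parameter $p$ to be an integer.

Let $\alpha<1$ and $p'=p^\alpha$, so that $M=\sqrt{2\log p'}$. Choose $0<\gamma'<\min(1-\alpha,\gamma/3)$. Take $\lfloor p^{1-\alpha}\rfloor$ mutually orthogonal copies of the unpadded design with parameters $(p',1,\gamma')$, and pad the result to $p$ columns. The iteration runs independently on the copies, with a value of $L$ that is allowed for each of them. Each copy satisfies \eqref{avalanche}, with $(p',\gamma')$ in place of $(p,\gamma)$, with probability at least $p^{-\alpha\gamma'}$.

By Chebyshev's inequality, with probability tending to one at least $\frac14p^{1-\alpha-\alpha\gamma'}$ copies do so. Squared norms and ranks add over the copies, so both totals are at least $\frac14p^{1-2\alpha\gamma'}\ge p^{1-\gamma}$. This proves Corollary~\ref{cor:typical}.

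In Corollary~\ref{cor:risk}, the lower bounds follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:typical}, because $\gamma$ is arbitrary. The upper bounds follow from Proposition~\ref{prop:upper}, together with
\[
p^2\Phi(-M)\le\frac{p^{2-\alpha}}{M\sqrt{2\pi}},\qquad pM\varphi(M)=\frac{Mp^{1-\alpha}}{\sqrt{2\pi}}.
\]
Both quantities tend to zero when $\alpha\ge2$.

\end{document}
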